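\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Critical exponent of the Levenberg--Marquardt method]{The critical exponent four for the Levenberg--Marquardt method in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Ishida and Nagayasu proved local convergence of the Levenberg--Marquardt method with a Bregman penalty in $p$-convex spaces under a H\"older stability estimate. We show that their hypotheses can hold only if $p<4$, and we find the exact rate under them. We then show that four is a critical exponent of the method itself once solutions need not be isolated. In $\ell^s$ and $L^s$, with $p=\max\{2,s\}$, the method converges locally for all equations with a Lipschitz derivative and a local error bound if and only if $s<4$. For $s\geq4$, we construct a $C^\infty$ submersion for which periodic orbits accumulate at a solution. In any smooth $p$-convex space, uniform local convergence is characterized by the vanishing of one constant attached to the duality mapping.
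\end{abstract}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be Banach spaces and $F:X\supset\mathcal D(F)\to Y$. This paper concerns the solution of
\begin{equation}\label{NOE}
F(x)=y
\end{equation}
by the Levenberg--Marquardt method (LM-method). Each step reduces the linearized residual by a fixed factor $\mu\in(0,1)$ at the least cost in the Bregman distance $D_p$. Ishida--Nagayasu~\cite{IN} proved local convergence in smooth $p$-convex spaces when $F'$ is Lipschitz and, near the solution,
\begin{equation}\label{Holder}
D_p(x,\widetilde x)\leq C_F^p\|F(x)-F(\widetilde x)\|^{\frac{1+\varepsilon}{2}p}\qquad\text{for some }\varepsilon\in(0,1].
\end{equation}
Their rate is algebraic if $\varepsilon<1$. We ask how far this theorem can be improved.

We first show that these hypotheses force $p<4$, and that the error is exactly of order $\mu^k$ for every $\varepsilon$, unless the iteration terminates. The theorem thus has two limitations: the solution is isolated, and $L^s$ with $s\geq4$ is excluded. Our main result is that in Lebesgue spaces either limitation can be removed, but not both. We replace \eqref{Holder} by the local error bound $\dist(x,F^{-1}(y))\leq M\|F(x)-y\|$. It holds near a solution whenever the derivative there is surjective, by Graves~\cite{Graves}. For $X=\ell^s$ or $L^s$, $p=\max\{2,s\}$ and every $\mu$, we prove the following.
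\begin{itemize}
\item If $1<s<4$, the LM-method converges locally for every equation with a Lipschitz derivative and a local error bound, with residuals of order $\mu^k$.
\item If $s\geq4$, there is a $C^\infty$ submersion into $\mathbb R^2$ for which periodic orbits accumulate at a solution (Theorem~\ref{thm:smooth}).
\item In $\ell^s$ with $s\geq4$, every nonzero point solves a scalar equation with a nonvanishing Lipschitz derivative for which the method fails on open sets accumulating at that point (Theorem~\ref{thm:open}).
\item In $\ell^s$ with $s>4$, the discrepancy principle at noise level $\delta$ can need of order $\delta^{-(s-4)/2}$ steps even for $x_1-x_2^2=1$ (Theorem~\ref{thm:noisy:lower}).
\end{itemize}
For general smooth $p$-convex spaces, Theorem~\ref{thm:exact} gives a necessary and sufficient condition for a uniform radius of convergence.

The number four has a simple origin. Near the first basis vector of $\ell^s$, $s\geq2$, a step $(h_1,h_2)$ costs about $h_1^2+|h_2|^s$. Removing a residual $\sigma$ through the first coordinate costs $\sigma^2$. At the same cost the second coordinate can move by $\sigma^{2/s}$, which causes a linearization error $\sigma^{4/s}$. This is negligible against $\sigma$ only if $s<4$.

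The parameter choice used here is due to Hanke~\cite{Hanke}, and its Bregman version is due to Jin~\cite{Jin}. Both rely on the tangential cone condition, which excludes curved solution sets, see Kaltenbacher--Neubauer--Scherzer~\cite{KNS}. Estimates of the type \eqref{Holder} were used for the Landweber iteration by de Hoop--Qiu--Scherzer~\cite{dHQS}, and for the LM-method in Hilbert spaces by Ishida--Nagayasu--Nakamura~\cite{INN}. The latter asked whether their rates, which resemble those of the Landweber iteration, can be improved. Corollary~\ref{cor:main}~(a) answers this question. Admissible exponents in the related variational inequalities were studied by Hofmann--Yamamoto~\cite{HY}.

In Euclidean spaces, a local error bound is known to suffice for local convergence of LM-type methods, see Yamashita--Fukushima~\cite{YF} and Fan--Yuan~\cite{FY}. Our positive result follows their idea of comparing the step with a nearby solution. We are not aware of earlier work showing that this principle fails for Bregman penalties, or locating where it fails.

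Section~\ref{sec:geometry} introduces the geometric constant and computes it for Lebesgue spaces. Section~\ref{sec:LM} studies a single step. Exact data are treated in Section~\ref{sec:exact}, and noisy data in Section~\ref{sec:noisy}.

\section{Geometry of Banach spaces}\label{sec:geometry}
In this section, $X$ is a nontrivial smooth $p$-convex real Banach space, so that $p\geq2$. We write $B_R(x)$ for closed norm balls, and $a\asymp b$ if $a/b$ lies between two positive constants.

\subsection{Duality mappings and Bregman distances}
The duality mapping $J_p$ is the G\^ateaux derivative of $\frac1p\|\cdot\|^p$, and
\[
D_p(\widetilde x,x)=\tfrac1p\|\widetilde x\|^p-\tfrac1p\|x\|^p-\langle J_p(x),\widetilde x-x\rangle .
\]
The space $X$ is reflexive. With $h=\widetilde x-x$ and $\xi=J_p(\widetilde x)-J_p(x)$, we have
\begin{equation}\label{convex}
\frac{C_p}{p}\|h\|^p\leq D_p(\widetilde x,x)\leq D_p(\widetilde x,x)+D_p(x,\widetilde x)=\langle\xi,h\rangle
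\end{equation}
for a constant $C_p>0$, see \cite[Chapter~2]{SKHK}. In $\ell^p$ and $L^p$, one has $J_p(x)=|x|^{p-2}x$ pointwise.

\begin{definition}
For $x\neq\widetilde x$, with $h,\xi$ as above, and for $\bar x\in X$, we put
\[
\Gamma(x,\widetilde x)=\frac{\|h\|^2\,\|\xi\|}{\langle\xi,h\rangle},\qquad
\gamma(\bar x)=\limsup_{x,\widetilde x\to\bar x}\Gamma(x,\widetilde x)\in[0,\infty].
\]
\end{definition}

\begin{lemma}\label{lem:smooth}
Suppose that $D_p(\widetilde x,x)\leq K\|\widetilde x-x\|^q$ for all $x,\widetilde x$ near $\bar x$, where $q>1$. Then $q\leq2$. If $p<2q$, then $\gamma(\bar x)=0$. More precisely,
\begin{equation}\label{power}
\Gamma(x,\widetilde x)\leq C\|\widetilde x-x\|^{\kappa}\quad\text{near $\bar x$, for some $C,\kappa>0$},
\end{equation}
and one may take $\kappa=2-p/q$.
\end{lemma}
\begin{proof}
For $x\neq0$, we have $D_p((1+t)x,x)\sim\frac{p-1}{2}\|x\|^pt^2$ as $t\to0$. Hence $q\leq2$.

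Next, put $t=\langle\xi,h\rangle^{1/q}$, which is small if $x,\widetilde x$ are near $\bar x$. For $\|w\|=t$,
\[
0\leq D_p(\widetilde x+w,x)=D_p(\widetilde x+w,\widetilde x)+D_p(\widetilde x,x)+\langle\xi,w\rangle\leq(K+1)\langle\xi,h\rangle+\langle\xi,w\rangle .
\]
Thus $t\|\xi\|\leq(K+1)\langle\xi,h\rangle$, that is, $\Gamma(x,\widetilde x)\leq(K+1)\|h\|^2/t$. Now apply \eqref{convex}.
\end{proof}

\subsection{Lebesgue spaces}
Here $L^s$ is taken over a nonempty open subset of a Euclidean space.

\begin{lemma}\label{lem:Ls}
Let $X=\ell^s$ or $L^s$, $1<s<\infty$, and $p=\max\{2,s\}$. For every $\bar x\in X$,
\[
\gamma(\bar x)=\begin{cases}0&\text{if }s<4,\\ \sqrt3\,\|\bar x\|&\text{if }s=4,\\ \infty&\text{if }s>4.\end{cases}
\]
Moreover, \eqref{power} holds if $s<4$.
\end{lemma}
\begin{proof}
With $q=\min\{2,s\}$, the map $J_p$ is $(q-1)$-H\"older continuous on bounded sets by the inequalities of Xu--Roach~\cite{XR}. If $s<4$, then $p<2q$, and Lemma~\ref{lem:smooth} applies by \eqref{convex}.

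Let $s=4$ and $m=(x+\widetilde x)/2$. Then $\xi=3m^2h+h^3/4$, so that
\[
\|\xi\|_{4/3}\leq3\|m\|_4\|mh\|_2+\tfrac14\|h\|_4^3,\qquad
\langle\xi,h\rangle=3\|mh\|_2^2+\tfrac14\|h\|_4^4\geq\sqrt3\,\|mh\|_2\|h\|_4^2 .
\]
Hence $\Gamma(x,\widetilde x)\leq\sqrt3\,\|m\|+\|h\|$, which gives the upper bound.

Now let $s\geq4$. Arbitrarily near $\bar x$, there is $z\neq0$ whose support is disjoint from that of some unit vector $v$. Fix $\theta>0$ and put $x^\pm=(1\pm\theta\beta^2)z\pm\beta v$. As $\beta\downarrow0$, this pair satisfies
\[
\|h\|^2\sim4\beta^2,\quad\|\xi\|\sim2(s-1)\theta\beta^2\|z\|^{s-1},\quad
\langle\xi,h\rangle\sim4(s-1)\theta^2\beta^4\|z\|^s+4\beta^s .
\]
If $s>4$, then $\Gamma(x^-,x^+)\to2/(\theta\|z\|)$, and $\theta$ is arbitrary. If $s=4$, the choice $\theta=1/(\sqrt3\,\|z\|^2)$ gives the limit $\sqrt3\,\|z\|$. Letting $z\to\bar x$ finishes the proof.
\end{proof}

\begin{remark}
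The condition $p<2q$ in Lemma~\ref{lem:smooth} is sharp for every $q\in(1,2]$. Let $p\geq2q$, and equip $\mathbb R^3$ with $\|x\|^p=(|x_1|^q+|x_2|^q)^{p/q}+|x_3|^p$. This space is smooth and $p$-convex, and $J_p$ is $(q-1)$-H\"older continuous near $(1,0,0)$. For $x^\pm=(1,\pm\beta^2,\pm\beta)$ with $0<\beta<1$, we have $\xi=(0,2c\beta^{2q-2},2\beta^{p-1})$ with $c\geq1$. Hence $\langle\xi,h\rangle\leq8c\beta^{2q}\leq\|h\|^2\|\xi\|$, and $\gamma((1,0,0))\geq1$.
\end{remark}

\section{LM-method}\label{sec:LM}
Let $\|y^\delta-y\|\leq\delta$, where $\delta=0$ for exact data. Fix $r>1$ and $\mu\in(0,1)$. Given $x_k$, put
\[
\sigma_k=\|y^\delta-F(x_k)\|,\qquad\Lambda_k(x)=y^\delta-F(x_k)-F'(x_k)(x-x_k).
\]
As in \cite{IN,Jin}, the point $x_{k+1}$ minimizes $\frac1r\|\Lambda_k(x)\|^r+\alpha D_p(x,x_k)$, where $\alpha>0$ is chosen to make the linearized residual equal to $\mu\sigma_k$. Equivalently,
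\begin{equation}\label{LM}
\alpha\bigl(J_p(x_{k+1})-J_p(x_k)\bigr)=F'(x_k)^*J_r(\Lambda_k(x_{k+1})),\qquad\|\Lambda_k(x_{k+1})\|=\mu\sigma_k
\end{equation}
for some $\alpha>0$. If $\sigma_k=0$, then $x_{k+1}=x_k$. For noisy data, we fix $\tau>1/\mu$ and stop at
\[
k_*=\inf\{k\mid\sigma_k\leq\tau\delta\}.
\]
The method is \emph{locally convergent} at a solution if, for exact data and every initial guess near that solution, the iterates are well-defined and converge to some solution.

\subsection{Assumptions}
The first assumption is in force from now on.

\begin{assumption}
$X$ and $Y$ are smooth real Banach spaces, and $X$ is nontrivial and $p$-convex.
\end{assumption}

\begin{assumption}\label{asm:op}
Let $\bar x\in X$, $R,L,M>0$ and $B_R(\bar x)\subset\mathcal D(F)$.
\begin{enumerate}
\item The Fr\'echet derivative $F'$ is $L$-Lipschitz on $B_R(\bar x)$.
\item The set $S=F^{-1}(y)$ is nonempty, and $\dist(x,S)\leq M\|F(x)-y\|$ on $B_R(\bar x)$.
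\end{enumerate}
\end{assumption}

The hypotheses of \cite{IN} imply Assumption~\ref{asm:op}, together with a restriction on $X$.

\begin{lemma}\label{lem:IN}
Let $F(x^\dagger)=y$. Suppose that on $\{x\mid D_p(x^\dagger,x)\leq\rho\}\subset\mathcal D(F)$, where $\rho>0$, the derivative $F'$ is bounded and Lipschitz and \eqref{Holder} holds. Then
\[
(1+\varepsilon)p\leq4,
\]
the estimate \eqref{power} holds at $x^\dagger$, and $\|x-x^\dagger\|\asymp\|F(x)-y\|$ near $x^\dagger$.
\end{lemma}
\begin{proof}
The given set contains a norm ball around $x^\dagger$, on which $F$ is Lipschitz. By \eqref{Holder}, Lemma~\ref{lem:smooth} applies with $q=(1+\varepsilon)p/2$. This proves the first two assertions.

For unit vectors $v$ and small $t>0$, \eqref{convex}, \eqref{Holder} and Taylor's formula give
\[
c\,t^{\frac2{1+\varepsilon}}\leq\|F(x^\dagger+tv)-y\|\leq t\|F'(x^\dagger)v\|+\tfrac L2t^2
\]
with $c>0$. Fixing a small $t$, we see that $F'(x^\dagger)$ is bounded below. The last assertion follows. (For a related finite-dimensional observation, see \cite[Proposition~1]{AAFV}.)
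\end{proof}

\subsection{Preliminary estimates}
We begin with the standard description of a step as a Bregman projection.

\begin{lemma}\label{lem:proj}
Let $\sigma_k>0$ and $\mathcal C_k=\{x\in X\mid\|\Lambda_k(x)\|\leq\mu\sigma_k\}$.
\begin{enumerate}
\item A point $x_{k+1}$ satisfying \eqref{LM} is the unique minimizer of $D_p(\cdot,x_k)$ on $\mathcal C_k$, and
\begin{equation}\label{VI}
\langle J_p(x_{k+1})-J_p(x_k),z-x_{k+1}\rangle\geq0,\qquad z\in\mathcal C_k.
\end{equation}
\item Such a point exists if $\|\Lambda_k(z)\|<\mu\sigma_k$ for some $z$.
\item If $Y=\mathbb R$ and $g=F'(x_k)$, then \eqref{LM} is equivalent to
\[
J_p(x_{k+1})-J_p(x_k)\in\mathbb Rg,\qquad\langle g,x_{k+1}-x_k\rangle=(1-\mu)(y^\delta-F(x_k)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The left-hand side of \eqref{VI} equals
\[
\alpha^{-1}\langle J_r(\Lambda_k(x_{k+1})),\Lambda_k(x_{k+1})-\Lambda_k(z)\rangle\geq0 .
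\]
Since \eqref{VI} is the optimality condition for the strictly convex function $D_p(\cdot,x_k)$ on $\mathcal C_k$, we obtain (a).

In (b), a minimizer on $\mathcal C_k$ exists by reflexivity, and Slater's condition provides a Lagrange multiplier. As $x_k\notin\mathcal C_k$, the multiplier is positive and the constraint is active. This is \eqref{LM}.

In (c), the strict monotonicity of $J_p$ shows that the multiple of $g$ has the sign of $\langle g,x_{k+1}-x_k\rangle$. Under either set of conditions, this is the sign of $y^\delta-F(x_k)$, and the equivalence follows.
\end{proof}

The next estimate explains the role of $\Gamma$. Put $\nu=1/\tau$ for noisy data and $\nu=0$ for exact data.

\begin{lemma}\label{lem:step}
Fix $\bar x,R,L,M$, and let $\frac{1-\mu}{1-\nu}<\theta<1$, $M'>(1+\nu)M$ and $0<R_1\leq R$. There is $\sigma_*>0$ with the following property. If Assumption~\ref{asm:op} holds, $x_k\in B_{R_1/2}(\bar x)$ and $\tau\delta<\sigma_k\leq\sigma_*$, then $x_{k+1}$ is well-defined, lies in $B_{R_1}(\bar x)$, and
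\begin{equation}\label{step}
\|x_{k+1}-x_k\|^2\leq\theta M'\,\Gamma(x_k,x_{k+1})\,\sigma_k,\qquad|\sigma_{k+1}-\mu\sigma_k|\leq\frac L2\|x_{k+1}-x_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\delta\leq\nu\sigma_k$, there is $z\in S$ with $\|z-x_k\|\leq M'\sigma_k$. For small $\sigma_*$, we have $z\in B_R(\bar x)$ and hence $\|\Lambda_k(z)\|\leq\nu\sigma_k+\frac L2(M'\sigma_k)^2$. The point $z_\theta=x_k+\theta(z-x_k)$ then satisfies
\[
\|\Lambda_k(z_\theta)\|\leq\Bigl(1-\theta(1-\nu)+\frac L2M'^2\sigma_k\Bigr)\sigma_k<\mu\sigma_k
\]
if $\sigma_*$ is small. Thus $x_{k+1}$ exists by Lemma~\ref{lem:proj}.

Put $h=x_{k+1}-x_k\neq0$ and $\xi=J_p(x_{k+1})-J_p(x_k)$. By minimality and \eqref{convex},
\[
\frac{C_p}{p}\|h\|^p\leq D_p(z_\theta,x_k)\leq2(\|\bar x\|+R)^{p-1}M'\sigma_k .
\]
Hence $x_{k+1}\in B_{R_1}(\bar x)$ after decreasing $\sigma_*$. Taking $z_\theta$ in \eqref{VI} gives $\langle\xi,h\rangle\leq\theta M'\sigma_k\|\xi\|$, which is the first inequality in \eqref{step}. The second follows from \eqref{LM} and Taylor's formula.
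\end{proof}

Finally, we turn an arbitrary pair of points into a cycle. Fix an odd function $\psi\in C^\infty(\mathbb R)$ with $\psi=1$ on $[2/5,\infty)$ and $|\psi''|\leq16$. One is obtained by mollifying the odd extension of $1-8(8^{-1/2}-t)_+^2$, $t\geq0$.

\begin{lemma}\label{lem:cycle}
Let $x^+\neq x^-$, and let $g$ be a positive multiple of $J_p(x^+)-J_p(x^-)$. Put
\begin{equation}\label{data}
m=\frac{x^++x^-}{2},\qquad d=\langle g,x^+-x^-\rangle>0,\qquad A=\frac{1+\mu}{2(1-\mu)}\,d .
\end{equation}
Suppose that $Y=\mathbb R$, $y=0$, and $F(x)=\langle g,x-m\rangle\pm A$ near $x^\pm$.
\begin{enumerate}
\item For exact data, the LM-method maps $x^\pm$ to $x^\mp$.
\item Let $X=\ell^p$. If $\|x_0-x^+\|$ and $|y^\delta|$ are small enough, then all iterates are well-defined and $\sigma_k\geq d$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $F(x^\pm)=\pm d/(1-\mu)$, assertion (a) follows from Lemma~\ref{lem:proj}~(c).

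In $\ell^p$, the map $J_p$ is a homeomorphism onto the dual. The function $\langle g,J_p^{-1}(J_p(x_0)+\lambda g)-m\rangle$ is therefore continuous in $(x_0,\lambda)$, and it is strictly increasing in $\lambda$. Hence, for $(x_0,t)$ near $(x^+,\pm d/2)$, exactly one point $P(x_0,t)$ of the curve $J_p^{-1}(J_p(x_0)+\mathbb Rg)$ satisfies $\langle g,P(x_0,t)-m\rangle=t$. This point tends to $x^\pm$ as $(x_0,t)\to(x^+,\pm d/2)$.

Define $\eta_0=\langle g,x_0-m\rangle-d/2$ and $\eta_{k+1}=\mu\eta_k+(1-\mu)y^\delta$. Then $|\eta_k|\leq\max\{|\eta_0|,|y^\delta|\}$. Thus the points $P(x_0,(-1)^kd/2+\eta_k)$ lie alternately in any prescribed neighborhoods of $x^+$ and $x^-$. The values of $F$ at these points are $(-1)^kd/(1-\mu)+\eta_k$. By Lemma~\ref{lem:proj}~(c), they are the iterates, and $\sigma_k\geq d$ follows.
\end{proof}

\section{Convergence and Divergence for Exact Data}\label{sec:exact}
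Throughout this section, $\delta=0$. We first consider all equations that satisfy Assumption~\ref{asm:op} with given constants, and initial guesses with
\begin{equation}\label{start}
\|x_0-\bar x\|\leq\rho,\qquad\sigma_0\leq\rho .
\end{equation}

\begin{theorem}\label{thm:exact}
Fix $\bar x\in X$ and $R,L,M>0$.
\begin{enumerate}
\item If $LM\gamma(\bar x)<2$, there are $\rho>0$ and $\bar\mu<1$ with the following property. Under Assumption~\ref{asm:op} and \eqref{start}, the iterates are well-defined, satisfy $\sigma_{k+1}\leq\bar\mu\sigma_k$, and converge to a solution. If \eqref{power} holds, then $\rho$ can be chosen so that
\begin{equation}\label{rate}
\tfrac12\mu^k\sigma_0\leq\sigma_k\leq2\mu^k\sigma_0 .
\end{equation}
\item If $LM\gamma(\bar x)>2$, then for every $\rho>0$ there are a scalar equation satisfying Assumption~\ref{asm:op} and an initial guess satisfying \eqref{start} such that $\sigma_1>\sigma_0$.
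\item If $LM\gamma(\bar x)>16/(1-\mu)$, then (b) holds with the conclusion $x_2=x_0\neq x_1$ in place of $\sigma_1>\sigma_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consequently, there is a radius of convergence independent of the equation, for every choice of $L$ and $M$, if and only if $\gamma(\bar x)=0$. If $\gamma(\bar x)=\infty$, there is none for any $L,M>0$. In $L^4$, the exact threshold for a guaranteed decrease of the residual is $LM\|\bar x\|=2/\sqrt3$. We do not determine where between $2$ and $16/(1-\mu)$ convergence itself is lost.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Choose $\gamma_1>\gamma(\bar x)$, $\theta\in(1-\mu,1)$ and $M'>M$ such that
\[
\bar\mu=\mu+\tfrac12L\theta M'\gamma_1<1 .
\]
Choose $R_1\leq R$ with $\Gamma\leq\gamma_1$ on $B_{R_1}(\bar x)$, and take $\sigma_*$ from Lemma~\ref{lem:step}. Let $\rho\leq\sigma_*$ satisfy $\rho+(\theta M'\gamma_1\rho)^{1/2}/(1-\bar\mu^{1/2})\leq R_1/2$. By \eqref{step} and induction, all iterates lie in $B_{R_1/2}(\bar x)$ and satisfy
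\[
\sigma_{k+1}\leq\bar\mu\sigma_k,\qquad\|x_{k+1}-x_k\|^2\leq\theta M'\gamma_1\bar\mu^k\rho .
\]
They therefore converge, and the limit solves \eqref{NOE}.

If \eqref{power} holds, we choose $R_1$ so that it holds on $B_{R_1}(\bar x)$. Then \eqref{step} gives $|\sigma_{k+1}-\mu\sigma_k|\leq C(\bar\mu^k\rho)^{\kappa/2}\mu\sigma_k$. For small $\rho$, the numbers $C(\bar\mu^k\rho)^{\kappa/2}$ have sum at most $1/2$, and \eqref{rate} follows.

For (b) and (c), choose $M_0<M$ and $\gamma_0<\gamma(\bar x)$ such that $LM_0\gamma_0$ still exceeds the stated threshold. Take $x^\pm$ close to $\bar x$ with $\Gamma(x^-,x^+)\geq\gamma_0$, and put $h=x^+-x^-$. Let $g$ be the positive multiple of $J_p(x^+)-J_p(x^-)$ with norm $1/M_0$. In the notation \eqref{data},
\[
d\leq\|h\|^2/(M_0\gamma_0).
\]
Choose $f\in X^*$ with $\langle f,h\rangle=1$ and $\|f\|=1/\|h\|$. Let $y=0$ and $x_0=x^+$.

(b) Let $H(t)=t^2/2$ for $|t|\leq1$ and $H(t)=|t|-1/2$ otherwise. Put
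\[
F(x)=\frac d{1-\mu}+\langle g,x-x^+\rangle+L\|h\|^2H(\langle f,x-x^+\rangle).
\]
Then $F'$ is $L$-Lipschitz, and $x_1=x^-$ by Lemma~\ref{lem:proj}~(c). Moreover, $\sigma_1=\mu\sigma_0+\frac L2\|h\|^2>\mu\sigma_0+d=\sigma_0$.

(c) Put $F(x)=\langle g,x-m\rangle+A\psi(\langle f,x-m\rangle)$. Then $\|F''\|\leq16A/\|h\|^2\leq L$, and Lemma~\ref{lem:cycle}~(a) gives the cycle.

In both cases, $\|F'(x)-g\|\leq L\|h\|$ on $X$. Let $v$ be a unit vector with $\langle g,v\rangle=1/M_0$. If $x^\pm$ are close enough to $\bar x$, then \eqref{start} holds and $\langle F'(x),v\rangle\geq1/M$ for all $x$. Hence each line $x+\mathbb Rv$ contains a solution within distance $M|F(x)|$ of $x$. This is Assumption~\ref{asm:op}~(b).
\end{proof}

\begin{remark}
The failure requires both nonisolated solutions and the Bregman penalty. If Assumption~\ref{asm:op} holds at an isolated solution, then $F'$ is uniformly bounded below near it. Since $\|F'(x_k)(x_{k+1}-x_k)\|\leq2\sigma_k$, we get $\|x_{k+1}-x_k\|\leq C\sigma_k$. The same bound holds, by comparison with $z_\theta$, if the penalty is replaced by $\|x-x_k\|^p$. Using it in place of the first inequality in \eqref{step}, the proof of (a) gives local convergence and \eqref{rate} for every $p$.
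\end{remark}

In Theorem~\ref{thm:exact}~(c), the equation depends on $\rho$. The next two theorems give single equations for which local convergence fails. In the first, the failure persists under perturbations of the initial guess and the data. From now on, $x_{(i)}$ denotes the $i$th coordinate of $x$.

\begin{theorem}\label{thm:open}
Let $p\geq4$, $X=\ell^p$, $\mu\in(0,1)$ and $x^\dagger\in X\setminus\{0\}$. There is $F:X\to\mathbb R$ with $F(x^\dagger)=y=0$ such that the following hold.
\begin{enumerate}
\item $F'$ is Lipschitz, $\|F'\|\geq1/2$, and $\dist(x,S)\leq2|F(x)|$ on $X$.
\item Every neighborhood of $x^\dagger$ contains a nonempty open set of initial guesses for which the iterates are well-defined and $\inf_k\sigma_k>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
After a permutation and a change of sign, we may assume that $a=x^\dagger_{(1)}>0$. Constants $C$ depend only on $p,\mu,a$.

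For $\beta=10^{-n}$, $n\geq1$, choose $i\geq2$ with $|x^\dagger_{(i)}|\leq\beta$. Let $x^\pm$ agree with $x^\dagger$ except that
\[
(x^-_{(1)},x^-_{(i)})=(a,3\beta),\qquad(x^+_{(1)},x^+_{(i)})=(a+\beta^{p-2},4\beta).
\]
Then $J_p(x^+)-J_p(x^-)$ is a positive multiple of the functional
\[
\langle g,x\rangle=x_{(1)}+bx_{(i)},\qquad b=\frac{(4^{p-1}-3^{p-1})\beta^{p-1}}{(a+\beta^{p-2})^{p-1}-a^{p-1}}\leq C\beta .
\]
Since $p\geq4$, the numbers in \eqref{data} satisfy $d=\beta^{p-2}+b\beta\leq C\beta^2$ and $A\leq C\beta^2$. Hence
\[
\varphi(t)=-\tfrac12\beta^{p-2}+b\bigl(t-\tfrac72\beta\bigr)+A\psi\bigl(t/\beta-\tfrac72\bigr)
\]
satisfies $|\varphi^{(j)}(t)|\leq C\beta^{2-j}$ for $j=0,1,2$ and $|t|\leq8\beta$.

Fix $\chi\in C_c^\infty((1,49))$ with $\chi=1$ on $[2,36]$, and put
\[
G_n(x)=\chi\bigl(\|x-x^\dagger\|^2/\beta^2\bigr)\varphi(x_{(i)}),\qquad F(x)=x_{(1)}-a+\sum_{n\geq n_0}G_n(x).
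\]
The squared norm of $\ell^p$ has a Lipschitz derivative because $p\geq2$. Thus $\|G_n'\|\leq C10^{-n}$, and $G_n'$ is $C$-Lipschitz. The supports of the $G_n$ are disjoint and avoid $x^\dagger$. Hence $F(x^\dagger)=0$, and $F'$ is $2C$-Lipschitz. For large $n_0$, the derivative of $F$ in the first coordinate is at least $1/2$ everywhere. This proves (a).

Since $2\beta\leq\|x^\pm-x^\dagger\|<6\beta$, we have $F(x)=\langle g,x-m\rangle\pm A$ near $x^\pm$ for every $n\geq n_0$. Lemma~\ref{lem:cycle}~(b) proves (b).
\end{proof}

More regularity of $F$ does not move the critical exponent.

\begin{theorem}\label{thm:smooth}
Let $p\geq4$, $X=\ell^p$ or $L^p$, and $\mu\in(0,1)$. Let $Y$ be the Euclidean plane and $y=0$. There are $F\in C^\infty(X,Y)$ and a solution $x^\dagger$ such that the following hold.
\begin{enumerate}
\item $F'(x)$ is surjective for all $x$, and Assumption~\ref{asm:op} holds at $x^\dagger$.
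\item Every neighborhood of $x^\dagger$ contains a nonconstant periodic orbit of the LM-method.
\end{enumerate}
\end{theorem}

\begin{remark}
Unlike the cycles in Theorem~\ref{thm:open}, these orbits are not claimed to be stable.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We first construct quadratic maps with bounded coefficients and arbitrarily small cycles, and then glue them together.

Identify $Y$ with $\mathbb C$, so that $F'(x)^*1=\re F'(x)$. Choose an odd $n\geq3$ such that $N=\cot(\pi/n)$ satisfies $N>\mu\sqrt{N^2+4}$. Put $\omega=2\pi/n$ and $\zeta=e^{\mathrm i\omega}$. We work with $x=(u,v)\in\mathbb R^n\times\mathbb R^n$ in the $\ell^p$ norm, with indices modulo $n$. For small $\beta>0$, let
\[
F_\beta(u,v)=\sum_{j=0}^{n-1}\zeta^j\Bigl(u_j+\beta av_j+bv_j^2+\sum_{l=1}^{(n-1)/2}c_lv_jv_{j+l}\Bigr),
\]
where $a,b,c_l\in\mathbb C$ will be chosen. Let $T$ be the shift $u_j\mapsto u_{j-1}$, $v_j\mapsto v_{j-1}$, so that $(Tu)_j=u_{j-1}$. It is an isometry, and $F_\beta(Tx)=\zeta F_\beta(x)$. If the method maps $x_0$ to $Tx_0$, then $x_k=T^kx_0$ for all $k$.

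Let $e_0,\dots,e_{n-1}$ be the standard basis, and define $x_0=(u,\beta e_0)$ by $u_j>0$ and
\[
u_j^{p-1}=1+\beta^{p-2}\,\frac{\sin((j+\frac12)\omega)}{2\sin(\omega/2)} .
\]
Then
\begin{equation}\label{dual}
J_p(x_0)-J_p(Tx_0)=\beta^{p-2}\bigl((\cos j\omega)_j,\ \beta(e_0-e_1)\bigr).
\end{equation}
Since $\sum_j\zeta^j=0$, the number $U=\beta^{-2}\sum_j\zeta^ju_j$ is $O(\beta^{p-4})$. It is bounded because $p\geq4$.

At $x_0$, the derivative of $F_\beta$ with respect to $u_j$ is $\zeta^j$. The derivatives with respect to $v_0$, $v_l$ and $v_{-l}$ are
\[
\beta(a+2b),\qquad\beta(\zeta^la+c_l),\qquad\beta\zeta^{-l}(a+c_l).
\]
For a real parameter $\theta$, put
\[
a=\frac{\mathrm i\theta-1}{\zeta-1}=\frac{1+N\theta+\mathrm i(N-\theta)}2,\qquad
b=\frac{1-N\theta}4+\mathrm i\bigl(\theta+\im(\zeta U)\bigr),
\]
\[
c_1=-a,\qquad c_l=-a+\mathrm i\zeta^l\,\frac{\re((\zeta^l-1)a)}{\sin l\omega}\quad(l\geq2).
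\]
The denominators are nonzero since $n$ is odd. The real parts of the derivatives with respect to $v_0$ and $v_1$ are now $\beta$ and $-\beta$, and those with respect to all other $v_j$ vanish. By \eqref{dual},
\begin{equation}\label{stationary}
J_p(x_0)-J_p(Tx_0)=\beta^{p-2}F_\beta'(x_0)^*1 .
\end{equation}

Next, $F_\beta(x_0)=\beta^2w$ and $F_\beta(x_0)+F_\beta'(x_0)(Tx_0-x_0)=\beta^2z$, where
\begin{align*}
w&=U+a+b=U+\frac{3+N\theta}4+\mathrm i\Bigl(\frac{N+\theta}2+\im(\zeta U)\Bigr),\\
z&=\zeta U+(\zeta-1)a-b=\re(\zeta U)+\frac{N\theta-5}4\in\mathbb R .
\end{align*}
The function $z-\mu|w|$ is negative for very negative $\theta$. By the choice of $N$, it is positive for large $\theta$. Both statements are uniform in $\beta$. Hence $z=\mu|w|$ for some $\theta$ that is bounded independently of $\beta$.

Pairing \eqref{stationary} with $x_0-Tx_0\neq0$ gives $\re(w-z)>0$. Thus $w\neq0$ and $z>0$. Therefore \eqref{LM} holds for $x_1=Tx_0$, with $\alpha=(\beta^2z)^{r-1}\beta^{2-p}$. We have obtained an $n$-cycle that tends to $((1,\dots,1),0)$ as $\beta\to0$, while $a,b,c_l$ stay bounded.

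Along a sequence $\beta_i\to0$, the coefficients of $F_{\beta_i}$ converge to those of a polynomial $F_0$. Choose $\chi_i\in C_c^\infty((0,2))$ with disjoint supports and $\chi_i=1$ near $1/i$. Passing to a subsequence of $(\beta_i)$, we may assume that the coefficients of $F_{\beta_i}-F_0$ have modulus at most $2^{-i}/\|\chi_i\|_{C^i}$. Then
\[
F(u,v,t)=F_0(u,v)+\sum_i\chi_i(t)\bigl(F_{\beta_i}-F_0\bigr)(u,v)
\]
is $C^\infty$ on $\mathbb R^{2n+1}$ and vanishes at $x^\dagger=((1,\dots,1),0,0)$. It is the sum of the surjective linear map $u\mapsto\sum_j\zeta^ju_j$ and a function of $(v,t)$, which gives (a). Near $t=1/i$, we have $F=F_{\beta_i}$. The $i$th cycle, with the constant last coordinate $1/i$, therefore still satisfies \eqref{LM}. This gives (b).

To pass to $X$, take disjointly supported unit vectors $f_1,\dots,f_{2n+1}$, and compose $F$ with $x\mapsto(\langle J_p(f_j),x\rangle)_j$. Since $J_p(\sum_jt_jf_j)=\sum_j|t_j|^{p-2}t_jJ_p(f_j)$, both (a) and \eqref{LM} are preserved.
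\end{proof}

\begin{corollary}\label{cor:main}\mbox{}
\begin{enumerate}
\item Under the hypotheses of Lemma~\ref{lem:IN}, suppose that $x_k\to x^\dagger$, as \cite[Theorem~4.1]{IN} guarantees under its smallness condition. Then either $x_k=x^\dagger$ for some $k$, or $\|x_k-x^\dagger\|\asymp\mu^k$.
\item Let $X=\ell^s$ or $L^s$, $1<s<\infty$, $p=\max\{2,s\}$ and $\mu\in(0,1)$. The LM-method is locally convergent for all equations and all solutions at which Assumption~\ref{asm:op} holds if and only if $s<4$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use Lemma~\ref{lem:IN} and apply \eqref{rate} from a late iterate onward. For (b), combine Lemma~\ref{lem:Ls} with Theorems~\ref{thm:exact}~(a) and~\ref{thm:smooth}.
\end{proof}

\section{Stopping Index for Noisy Data}\label{sec:noisy}
We now let $\delta>0$. Below the critical exponent, the stopping index is determined up to an additive constant.

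\begin{theorem}\label{thm:noisy}
Suppose that Assumption~\ref{asm:op} and \eqref{power} hold. There is $\rho>0$, independent of $\delta$ and $y^\delta$, with the following property. If \eqref{start} holds and $\sigma_0>\tau\delta$, then the iterates are well-defined up to a finite $k_*$, and
\[
\frac{\log(\sigma_0/(2\tau\delta))}{\log(1/\mu)}\leq k_*<1+\frac{\log(2\sigma_0/(\tau\delta))}{\log(1/\mu)},\qquad\dist(x_{k_*},S)\leq M(\tau+1)\delta .
\]
\end{theorem}

\begin{remark}
By Lemmas~\ref{lem:Ls} and~\ref{lem:IN}, this covers $\ell^s$ and $L^s$ with $1<s<4$ and $p=\max\{2,s\}$. It also covers the setting of \cite{IN} near $x^\dagger$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Choose $\theta$ and $M'$ as in Lemma~\ref{lem:step}, with $\nu=1/\tau$. Since $\gamma(\bar x)=0$, there is $\gamma_1>0$ with $\mu+\frac12L\theta M'\gamma_1<1$. The proof of Theorem~\ref{thm:exact}~(a) then applies as long as $\sigma_k>\tau\delta$. It shows that $k_*<\infty$ and gives \eqref{rate} for $k\leq k_*$. The assertions follow from $\sigma_{k_*}\leq\tau\delta<\sigma_{k_*-1}$ and Assumption~\ref{asm:op}~(b).
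\end{proof}

From the critical exponent onward, no logarithmic bound holds in general.

\begin{theorem}\label{thm:noisy:lower}
Let $X=\ell^p$ and $\mu\in(0,1)$.
\begin{enumerate}
\item Let $p\geq4$. For the equation in Theorem~\ref{thm:open}, every neighborhood of $x^\dagger$ contains a nonempty open set of initial guesses on which $k_*=\infty$ for all sufficiently small $\delta$ and all $|y^\delta|\leq\delta$.
\item Let $p>4$, $F(x)=x_{(1)}-x_{(2)}^2$ and $y^\delta=y=1$. Arbitrarily near the minimum-norm solution $x^\dagger=(1,0,0,\dots)$, there are initial guesses for which the unstopped iterates converge to $x^\dagger$ with $\sigma_k\asymp k^{-2/(p-4)}$ as $k\to\infty$. For them,
\[
k_*\asymp\delta^{-(p-4)/2}\qquad(\delta\to0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (a) follows from Lemma~\ref{lem:cycle}~(b) once $\delta$ is small and $\tau\delta<d$.

For (b), write the current iterate as $(1-a,b,0,\dots)$ with small $a>0$, and the next one as $(1-a_+,b_+,0,\dots)$. By Lemma~\ref{lem:proj}, the step exists and satisfies, for some $\lambda>0$,
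\begin{gather}
(1-a_+)^{p-1}=(1-a)^{p-1}+\lambda,\qquad|b_+|^{p-2}b_+=|b|^{p-2}b-2\lambda b,\label{par1}\\
(a-a_+)+2b(b-b_+)=(1-\mu)(a+b^2).\label{par2}
\end{gather}
The left-hand side of \eqref{par2} is strictly increasing in $\lambda$, so the step depends continuously on $(a,b)$.

The function
\[
\Theta(t)=\frac{(1-\mu)-(1+\mu)t^2}{2t}
\]
has the fixed point $t_*=\sqrt{(1-\mu)/(3+\mu)}$, with $\Theta'(t_*)=-(2+\mu)$. Choose a compact interval $I\subset(0,\infty)$ centered at $t_*$ such that $\Theta>0$ on $I$ and $I$ lies in the interior of $\Theta(I)$.

Suppose that $t=|b|/\sqrt a\in I$. By symmetry, let $b>0$. Both terms on the left of \eqref{par2} are positive, so $b-b_+\leq C\sqrt a$. Then \eqref{par1} gives
\[
a-a_+\asymp\lambda\leq Ca^{(p-2)/2}=o(a),
\]
since $p>4$. Inserting this into \eqref{par2}, we obtain
\begin{equation}\label{cover}
-b_+/\sqrt{a_+}=\Theta(t)+o(1)\qquad(a\to0),
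\end{equation}
uniformly for $t\in I$. In particular $b_+<0$, so that $\lambda\geq b^{p-2}/2$. Hence, for small $a$,
\begin{equation}\label{drift}
0<a_+<a,\qquad a-a_+\asymp a^{(p-2)/2}.
\end{equation}

Fix a small $a_0$, and regard $t_k=|b_k|/\sqrt{a_k}$ as a function of $t_0$, where $b_0=t_0\sqrt{a_0}$. We construct compact intervals $I=I_0\supset I_1\supset\cdots$ such that $t_k$ maps $I_k$ onto $I$. Given $I_k$, the function $t_{k+1}$ is continuous on $I_k$. By \eqref{cover}, it takes values on both sides of $I$. It therefore maps some compact subinterval $I_{k+1}$ onto $I$.

For $t_0\in\bigcap_kI_k$, the estimate \eqref{drift} holds at every step. It yields
\[
a_{k+1}^{-(p-4)/2}-a_k^{-(p-4)/2}\asymp1 .
\]
Thus $\sigma_k=a_k+b_k^2\asymp a_k\asymp k^{-2/(p-4)}$, and the estimate for $k_*$ follows.
\end{proof}

\end{document}
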